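# Sharp Bounds on the Real-Time Reconstruction of a Poisson Counting Process through a Queue without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor samples a Poisson counting process of rate $\lambda$ and sends the samples through a first-in-first-out queue to a monitor, which holds the last value received. For exponential service times, Wang, Chen and Ephremides computed the average distortion of uniform and threshold-based sampling. In this paper, we minimize over all causal policies that observe the process but receive no feedback from the queue. For all i.i.d. service times with finite variance and every $\lambda$, we prove that no such policy improves on the best uniform sampling by more than one count. The constant one is best possible over this class of service laws. When the service time has a bounded density, continuous on $(0,\infty)$, and finite moments of all orders, we determine the minimum average distortion up to an additive error that vanishes as $\lambda\to\infty$. It is approached by policies that set each sampling interval through a linear filter of the recent counts. For exponential service of rate $\mu$, the minimum is $(2.2526\ldots)\lambda/\mu-c+o(1)$ with $c\approx0.239$. The corresponding constant is $0$ for uniform sampling and about $0.124$ for threshold-based sampling.

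## I. Introduction

Many sensors in the Internet of Things count events, such as passing vehicles or detected particles, for a remote monitor. The count shown by the monitor lags behind the true count, because an event first waits for the next sample and that sample then waits in a queue. Sampling more often shortens the first wait and lengthens the second.

Wang, Chen and Ephremides [1] studied this tradeoff for a Poisson process of rate $\lambda$ and an exponential server of rate $\mu$. They showed that uniform sampling at rate $r$ gives the average distortion

$$\lambda\Big(\frac1{2r}+\frac{\sigma}{\mu(1-\sigma)}+\frac1\mu\Big),$$

where $\sigma\in(0,1)$ solves $\sigma=e^{-\mu(1-\sigma)/r}$. They also obtained formulas for the threshold-based policy, which samples after every $\beta$ events, and for the zero-wait policy, which samples whenever the server becomes idle. Only the last of these needs feedback from the queue. The formulas allow one to tune $r$ or $\beta$, but they do not say how much better a different policy could be.

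One line of related work finds optimal policies when feedback is available. If samples are taken only at an idle server, the distortion is the number of customers in a batch-service queue of unlimited capacity, for which control-limit policies are optimal [2], [3]. Threshold policies are also optimal for sampling a Wiener process with acknowledgments [4]. The distortion of [1] coincides with the version age of information [5], which has been minimized for slotted erasure channels with acknowledgments [6]. In all these problems, feedback lets the sampler keep its packets from queueing behind one another.

A second line of work needs no feedback, but its sampler ignores the signal. For such a sampler, the average distortion is $\lambda$ times the average age of information [7], [8]. Talak, Karaman and Modiano [9] showed that, for an exponential server, periodic sampling minimizes the age among renewal sampling processes.

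In this work, we treat the sampler that observes the process but not the queue. This class contains both the uniform and the threshold-based policies of [1]. The state of the control problem now includes the whole conditional distribution of the workload. To our knowledge, no earlier work determines its optimum, even to within an additive constant. Let $\lambda A$ be the distortion of the best uniform policy and $\Theta^*$ the infimum over the class. Our contributions are the following.

*1) A sharp bound at every event rate.* For i.i.d. service times with finite variance, $\lambda A-1\le\Theta^*\le\lambda A$ for all $\lambda$ (Theorem 1). For an explicit two-point service law, $\lambda A-\Theta^*\to1$ as $\lambda\to\infty$ (Theorem 2).

*2) The minimum distortion at high event rates.* If the service time has a bounded density, continuous on $(0,\infty)$, and all moments finite, then $\Theta^*=\lambda A-c+o(1)$ with an explicit $c>0$ (Theorem 3). For exponential service, the best uniform and threshold-based policies both stay a fixed positive distance above the optimum for large $\lambda$ (Corollary 1).

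We use the division of the distortion area into polygons from [1], and the classical convexity of waiting times in the interarrival times (see, e.g., [10]). The new step is to reduce the control problem to a quadratic one, which is then solved by the spectral factorization method of linear prediction theory [11].

Section II gives the model. Section III treats uniform sampling, and Section IV proves the three theorems. Section V evaluates the results for exponential service, and Section VI concludes.

## II. System Model

Let $N(t)$ be a Poisson process of rate $\lambda$ with respect to a right-continuous filtration $(\mathcal F_t)$. The filtration is the sampler's information and may include private randomness. The service times $v_i\ge0$ are i.i.d., with mean $1/\mu\in(0,\infty)$ and finite variance. For convenience we define them for all $i\in\mathbb Z$.

**Definition 1.** A *policy* $\pi$ is a sequence of finite $(\mathcal F_t)$-stopping times $0=t_0\le t_1\le\cdots$ with $t_i\to\infty$. The service times are independent of $\mathcal F_\infty$, that is, there is no feedback.

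Sample $i\ge1$ carries the value $N(t_i)$. It joins an initially empty first-in-first-out queue at time $t_i$ and reaches the monitor at time $t_i'$. The reconstruction $\hat N(t)$ is the last value received, or $0$ before the first delivery.

**Definition 2.** With $D(t)=N(t)-\hat N(t)$, the average distortion and its optimal value are

$$\Theta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TD(t)\,dt,\qquad \Theta^*=\inf_\pi\Theta(\pi).$$

If with positive probability the sampling stops or the sampling times accumulate, the average distortion is infinite. Hence Definition 1 excludes no useful sampler.

We write

$$x_i=t_i-t_{i-1},\qquad n_i=N(t_i)-N(t_{i-1}),\qquad \xi_i=n_i-\lambda x_i .$$

For a given sample $i$, put $V_k=v_i+v_{i-1}+\dots+v_{i-k}$ and $X_k=x_i+\dots+x_{i-k+1}$, with $X_0=0$. By Lindley's recursion, the system time of sample $i$ is

$$y_i=t_i'-t_i=\max_{0\le k<i}(V_k-X_k).\tag{1}$$

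As in [1], the events first reported by sample $i$ form a polygon in the region between $N$ and $\hat N$. Its area is $\alpha_i+n_iy_i$, where $\alpha_i=\int_{t_{i-1}}^{t_i}(N(s)-N(t_{i-1}))\,ds$.

When $t_i$ is bounded, optional sampling for the martingales $M(t)=N(t)-\lambda t$ and $M(t)^2-\lambda t$ gives

$$\mathbb E\{\xi_i\mid\mathcal F_{t_{i-1}}\}=0,\qquad \mathbb E\{\xi_i^2\mid\mathcal F_{t_{i-1}}\}=\mathbb E\{n_i\mid\mathcal F_{t_{i-1}}\}=\lambda\,\mathbb E\{x_i\mid\mathcal F_{t_{i-1}}\},\tag{2}$$

$$\mathbb E\alpha_i=\mathbb E\{\lambda x_i^2/2+\xi_ix_i\}.\tag{3}$$

For (3), use $\mathbb E\{M(t_i)\mid\mathcal F_s\}=M(s)$ on $\{t_{i-1}\le s<t_i\}$ and integrate over $s$.

For a function $F$ on the unit circle, $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\omega})\,d\omega$. A summable sequence $(x_i)_{i\in\mathbb Z}$ has the transform $\hat x(z)=\sum_ix_iz^i$. A power series $h$ acts on it by $(h*x)_i=\sum_{k\ge0}h_kx_{i-k}$. All limits in $\lambda$ are taken with the service law fixed.

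Table I lists our results for exponential service. There, $\kappa=4.50524\ldots$ is the root of $\kappa-\ln\kappa=3$ that exceeds one.

**Table I. The average distortion without feedback, for exponential service**

| Policy | Average distortion | Range |
|---|---|---|
| any policy | at least $\kappa\lambda/(2\mu)-1$ | all $\lambda$ |
| best uniform | $\kappa\lambda/(2\mu)$ | all $\lambda$ |
| best threshold-based | $\kappa\lambda/(2\mu)-(5-\kappa)/4+o(1)$ | $\lambda\to\infty$ |
| optimum $\Theta^*$ | $\kappa\lambda/(2\mu)-c+o(1)$, with $c\approx0.239$ | $\lambda\to\infty$ |

## III. Uniform Sampling Method

In this section, we record the distortion of uniform sampling for a general service law. We then derive the properties of the best sampling interval that Section IV needs. For $d>0$, let

$$S_k=v_{i-1}+\dots+v_{i-k}-kd,\qquad a(d)=\frac d2+\frac1\mu+\mathbb E\sup_{k\ge0}S_k,\qquad A=\inf_{d>0}a(d).$$

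The law of the random walk $(S_k)$ does not depend on $i$. The quantity $a(d)$ is the known average age of a $D/GI/1$ queue [7], [8].

**Lemma 1.** The policy $t_i=id$ has average distortion $\lambda a(d)$.

*Proof.* Polygon $i$ has mean area $\lambda d^2/2+\lambda d\,\mathbb Ey_i$, and $y_i=v_i+\max_{k<i}S_k$. The first $\lceil T/d\rceil$ polygons cover the distortion area over $[0,T]$. The first $\lfloor T/d\rfloor$ polygons, with $y_i$ cut to $\min(y_i,L)$, lie within the distortion area over $[0,T+L]$. Let $T\to\infty$ and then $L\to\infty$. ∎

Suppose now that the service law has no atom in $(0,\infty)$. The convex function $a$ is finite for $d>1/\mu$, since a random walk with negative drift and finite variance has an integrable maximum [12]. It tends to infinity as $d\to\infty$. It also does so as $d\downarrow1/\mu$, because a nondegenerate walk with zero drift is unbounded above.

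From now on, $d$ denotes a minimizer of $a$. The $S_k$ are almost surely distinct, so their maximum is attained at a unique index $K$. Define

$$p_k=\Pr\{K>k\},\qquad\sigma=p_0,\qquad P(z)=\sum_{k\ge0}p_kz^k,\qquad H_0(z)=1-2\operatorname{Re}P(z).\tag{4}$$

**Lemma 2.** If the service law has no atom in $(0,\infty)$, then $p_1>0$ and

$$\mathbb EK=\sum_{k\ge0}p_k=\frac12,\qquad\mathbb EV_K=A.\tag{5}$$

Moreover, for $|z|=1$,

$$H_0(z)=\sum_{k\ge1}p_k|1-z^k|^2\ \ge\ \tfrac12\,\big|1-(1+z)P(z)\big|^2.\tag{6}$$

*Proof.* Since $S_k/k$ has a negative limit, $K$ is almost surely unchanged by a sufficiently small change of $d$. So $\sup_kS_k$ has derivative $-K$ in $d$. Difference quotients of a convex function are monotone, so we may differentiate under the expectation and obtain $0=a'(d)=\frac12-\mathbb EK$. Then $\mathbb EV_K=1/\mu+\mathbb ES_K+d/2=A$. This proves (5) and the equality in (6).

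Let $\nu$ be the first $k$ with $S_k>0$, and let $\varphi(z)=\mathbb E\{z^\nu;\nu<\infty\}$. Then $\varphi(1)=\sigma\in(0,1)$. The strict ascending ladder epochs form a terminating renewal process [13, Ch. XII], whose last point is $K$. Thus $p_1\ge\sigma^2>0$, and

$$1-(1-z)P(z)=\mathbb Ez^K=\frac{1-\sigma}{1-\varphi(z)},\qquad P(z)=\frac{\sigma-\varphi(z)}{(1-z)(1-\varphi(z))}.\tag{7}$$

The condition $\mathbb EK=\frac12$ reads $\varphi'(1)=(1-\sigma)/2$. Since $|1-z^n|\le n|1-z|$, we get $|\sigma-\varphi(z)|\le\frac12(1-\sigma)|1-z|$. By (7), this means

$$2|P|\le|1-(1-z)P|.$$

The parallelogram identity gives

$$2H_0=|1-(1+z)P|^2+|1-(1-z)P|^2-4|P|^2,$$

and the inequality in (6) follows. ∎

## IV. Non-Uniform Sampling Method

In this section, we first bound the distortion of an arbitrary policy from below. We then introduce linear policies and show that the bound is sharp. Finally, we find the minimum distortion at high event rates.

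### A. The Lower Bound of the Average Distortion

The idea is to evaluate the maximum in (1) at the index $K$, which does not depend on the policy. To keep track of the loss, write $u_j=x_{i-j}-d$ and $U_k=u_0+\dots+u_{k-1}$, so that $V_k-X_k=v_i+S_k-U_k$. For a deterministic vector $u$ and $0\le\ell\le\infty$, set

$$r_\ell(u)=\mathbb E\Big\{\sup_{k\le\ell}(S_k-U_k)-(S_K-U_K);\ K\le\ell\Big\}.\tag{8}$$

This is a nonnegative convex function of $(u_j)_{j<\ell}$, with $r_\ell(0)=0$. Also $r_0\equiv0$.

For a summable real sequence $x$, (5) and Parseval's identity give three expressions for one quadratic form:

$$\mathcal E(x)=\sum_ix_i\Big(\frac{x_i}2-\sum_kp_kx_{i-k}\Big)=\frac12\sum_{i,k}p_k(x_i-x_{i-k})^2=\frac12\big\langle H_0|\hat x|^2\big\rangle.\tag{9}$$

Given a policy and a horizon $T$, the *truncated policy* has sampling times $\min(t_i,T)$. In Lemmas 3 and 4, the variables $x_i,n_i,\xi_i$ refer to the truncated policy and are zero for $i\le0$. Then $\sum_ix_i=T$ and $\sum_i\mathbb E\xi_i^2=\lambda T$. Also $\sum_i|\xi_i|\le N(T)+\lambda T$, which justifies the exchanges of sums and expectations below. Both lemmas assume that the service law has no atom in $(0,\infty)$.

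**Lemma 3.** For every policy and every finite $\ell$,

$$\Theta(\pi)\ge\lambda A+\limsup_{T\to\infty}\frac{J_T}T,\qquad J_T=\mathbb E\Big\{\lambda\mathcal E(x)+(1-\sigma)\sum_i\xi_ix_i+\sum_in_i\,r_\ell(u^{(i)})\Big\},$$

where $u^{(i)}=(x_i-d,\dots,x_{i-\ell+1}-d)$.

*Proof.* See Appendix A. ∎

**Lemma 4.** For every policy and all $T,\theta>0$,

$$\mathbb E\Big\{\theta\lambda\mathcal E(x)+(1-\sigma)\sum_i\xi_ix_i\Big\}\ge-\frac T\theta.$$

*Proof.* Let $h(z)=1-(1+z)P(z)$. By (6) and (9), $\mathcal E(x)\ge\frac14\sum_i(h*x)_i^2$. Since $h_0=1-\sigma$, the difference $(h*x)_i-(1-\sigma)x_i$ is bounded and $\mathcal F_{t_{i-1}}$-measurable. By (2), it is uncorrelated with $\xi_i$. The left side is therefore at least

$$\sum_i\mathbb E\Big\{\frac{\theta\lambda}4(h*x)_i^2+\xi_i(h*x)_i\Big\}\ge-\frac1{\theta\lambda}\sum_i\mathbb E\xi_i^2=-\frac T\theta.\qquad∎$$

**Theorem 1.** For i.i.d. service times with finite variance and every $\lambda>0$, the optimal average distortion without feedback satisfies

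$$\lambda A-1\le\Theta^*\le\lambda A.$$

*Proof.* Lemma 1 gives the upper bound. If the service law has no atom in $(0,\infty)$, Lemma 3 with $\ell=0$ and Lemma 4 with $\theta=1$ give the lower bound.

For a general law, multiply each $v_i$ by an independent uniform variable on $[1-\varepsilon,1]$. The new law has no atom in $(0,\infty)$. By (1), no delivery becomes later, so no policy has larger distortion. The constant $A$ is monotone and homogeneous of degree one in the service times, so its new value is at least $(1-\varepsilon)A$. Hence $\Theta^*\ge(1-\varepsilon)\lambda A-1$ for every $\varepsilon\in(0,1)$. ∎

### B. Linear Sampling Policy

Lemma 3 suggests shortening an interval in which the count runs high. It also suggests spreading the correction over later intervals, so that $\mathcal E$ stays small.

Fix a real polynomial $g(z)=\sum_kg_kz^k$, and put $\delta=\lambda^{-1/4}\sum_k|g_k|$. Choose a nominal interval $d_\lambda>\delta$. After taking sample $i-1$, the *linear policy* proceeds as follows.

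1. It observes the process for $d_\lambda-\delta$ time units and forms the centered count $\eta_i'=M(t_{i-1}+d_\lambda-\delta)-M(t_{i-1})$.
2. It clips $\eta_i'$ to $[-\lambda^{3/4},\lambda^{3/4}]$ and calls the result $\eta_i$.
3. It takes sample $i$ at time $t_{i-1}+x_i$, where

$$x_i=d_\lambda-\frac1\lambda\sum_kg_k\eta_{i-k}.\tag{10}$$

Since $|x_i-d_\lambda|\le\delta$, the policy is causal. The $\eta_i$ are i.i.d. by the strong Markov property. For $i\le0$ we draw independent copies of them at time zero and define $x_i$ by (10). The sequence $(x_i)_{i\in\mathbb Z}$ is then stationary.

The next lemma does not require $K$ to be a unique maximizer, so it allows atoms in the service law.

**Lemma 5.** Let $K$ be any nonnegative integer-valued function of $(v_{i-1},v_{i-2},\dots)$ that satisfies (5), and define $\sigma$ and $H_0$ by (4). Let $R_i=\sup_{k\ge0}(V_k-X_k)-(V_K-X_K)$. If $d_\lambda\to d>0$ as $\lambda\to\infty$, the linear policy satisfies

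$$\Theta(\pi)\le\lambda A+\frac12\big\langle H_0|g|^2\big\rangle-(1-\sigma)g_0+\frac{\mathbb E\{n_1R_1\}}{\mathbb Ex_1}+o(1).$$

*Proof.* See Appendix B. ∎

We choose $g$ by Szegő's theorem [11]. It states that, for a continuous $F\ge0$ on the unit circle, the infimum of $\langle F|g|^2\rangle$ over polynomials with $g_0=1$ is $\exp\langle\ln F\rangle$. If $F(\bar z)=F(z)$, real coefficients suffice by convexity. When $\langle\ln F\rangle$ is finite, optimizing over $g_0$ gives

$$\inf_g\Big\{\frac12\big\langle F|g|^2\big\rangle-(1-\sigma)g_0\Big\}=-\frac{(1-\sigma)^2}{2\exp\langle\ln F\rangle}.\tag{11}$$

**Theorem 2.** Let the service time be $1$ with probability $1/3$ and $0$ otherwise. Then $A=5/6$ and

$$\lim_{\lambda\to\infty}(\lambda A-\Theta^*)=1.$$

Hence the constant $1$ in Theorem 1 cannot be reduced.

*Proof.* Let $K$ be the length of the initial run of ones in $v_{i-1},v_{i-2},\dots$. Then $p_k=3^{-k-1}$, $\mathbb EK=\frac12$ and $\mathbb EV_K=\frac56$. For every $x>0$,

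$$a(x)\ge x/2+\mathbb E\{V_K-Kx\}=5/6=a(1).$$

So $A=\frac56$ and (5) holds. Furthermore,

$$\sigma=\frac13,\qquad P(z)=\frac1{3-z},\qquad H_0(z)=\frac{2|1-z|^2}{|3-z|^2},\qquad\exp\langle\ln H_0\rangle=\frac29 .$$

Use the linear policy with $g\ne0$ and $d_\lambda=1-\delta$, so that every interval lies in $[1-2\delta,1]$. For $k<K$ we then have $V_k-X_k\le V_K-X_K$.

For $k=K+m$ with $m\ge1$, the first of the $m$ additional service times is zero. Let $Z_m$ be the number of zeros among the other $m-1$, which is binomial with parameters $m-1$ and $2/3$. Then

$$R_i\le\sum_{m\ge1}(2\delta m-1-Z_m)^+ .$$

The right side is independent of $n_i$, and only terms with $m>1/(2\delta)$ contribute. By Hoeffding's inequality, its mean is exponentially small in $1/\delta$. Since $\mathbb En_1=O(\lambda)$, we get $\mathbb E\{n_1R_1\}\to0$.

Lemma 5 and (11) now give

$$\limsup_{\lambda\to\infty}(\Theta^*-\lambda A)\le-\frac{(2/3)^2}{2\cdot(2/9)}=-1 .$$

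Theorem 1 gives the matching lower bound. ∎

### C. The Minimum Average Distortion at High Event Rates

For a smooth service law, the remainder (8) contributes to the constant term. In this subsection we make the following assumption.

**(R)** The service time has a bounded density $f$, continuous on $(0,\infty)$, and finite moments of all orders.

Let $f_n$ be the $n$-fold convolution of $f$, and let $B_n(z)=1+z+\dots+z^{n-1}$. Define

$$e_n=\frac{f_n(nd)}n,\qquad H(z)=H_0(z)+d\sum_{n\ge1}e_n|B_n(z)|^2,\qquad c=\frac{(1-\sigma)^2}{2\exp\langle\ln H\rangle}.\tag{12}$$

**Lemma 6.** Under (R), the $e_n$ are not all zero and decay faster than any power of $n$. Moreover:

(a) For finite $\ell$, $r_\ell(u)=q_\ell(u)+o(\|u\|^2)$ as $u\to0$, where

$$q_\ell(u)=\frac12\sum_{0\le j<k\le\ell}\Pr\{K=j\}\,e_{k-j}\,(U_k-U_j)^2 .$$

(b) There are $\delta_0>0$ and numbers $\gamma_{jk}(\delta)$ such that

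$$r_\infty(u)\le\frac12\sum_{0\le j<k}\gamma_{jk}(\delta)(U_k-U_j)^2\qquad\text{whenever }\|u\|_\infty\le\delta\le\delta_0 .$$

Here $\gamma_{jk}(\delta)\downarrow\Pr\{K=j\}e_{k-j}$ as $\delta\downarrow0$, and $\sum_{j<k}k^2\gamma_{jk}(\delta_0)<\infty$.

*Proof.* See Appendix C. ∎

It follows that $H$ is continuous. It is also strictly positive, because $H_0\ge p_1|1-z|^2$ and the sum in (12) is positive at $z=1$. Thus $0<c<\infty$.

**Lemma 7.** Under (R), the linear policy with $d_\lambda=d$ satisfies

$$\limsup_{\lambda\to\infty}\big(\Theta(\pi)-\lambda A\big)\le\frac12\big\langle H|g|^2\big\rangle-(1-\sigma)g_0 .$$

*Proof.* With $u_j=x_{1-j}-d$, we have $\mathbb E\{n_1R_1\}=\mathbb E\{n_1r_\infty(u)\}$. The moment estimates (14) of Appendix B and (2) give $\mathbb Eu_j^4=O(\lambda^{-2})$ and $\mathbb E(n_1/\lambda-d)^2=O(1/\lambda)$. They also give $\lambda\,\mathbb E(U_k-U_j)^2\to d\,\langle|B_{k-j}g|^2\rangle$.

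By the Cauchy–Schwarz inequality, $\mathbb E\{n_1(U_k-U_j)^2\}$ is at most a constant times $k^2$, and it converges to $d^2\langle|B_{k-j}g|^2\rangle$. Lemma 6(b) and dominated convergence give

$$\limsup_{\lambda\to\infty}\frac{\mathbb E\{n_1R_1\}}{\mathbb Ex_1}\le\frac d2\sum_{n\ge1}e_n\big\langle|B_ng|^2\big\rangle=\frac12\big\langle(H-H_0)|g|^2\big\rangle .$$

Now apply Lemma 5. ∎

**Lemma 8.** Under (R), $\liminf_{\lambda\to\infty}(\Theta^*-\lambda A)\ge-c$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Under (R), the optimal average distortion without feedback is

$$\Theta^*=\lambda A-\frac{(1-\sigma)^2}2\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\ln H(e^{\mathrm i\omega})\,d\omega\Big)+o(1)\qquad(\lambda\to\infty).$$

For every $\varepsilon>0$ there is a polynomial $g$ whose linear policy is within $\varepsilon$ of $\Theta^*$ for all large $\lambda$.

*Proof.* Lemma 7 and (11) with $F=H$ give the upper bound and the policy. Lemma 8 gives the lower bound. ∎

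## V. Evaluation for Exponential Service

In this section, we return to the model of [1]. Let $\mathcal W$ be the principal branch of the Lambert W function, and recall that $\kappa>1$ solves $\kappa-\ln\kappa=3$.

**Corollary 1.** For exponential service times of rate $\mu$,

$$\sigma=\frac1\kappa,\qquad\mu d=\frac{\kappa(\kappa-3)}{\kappa-1},\qquad A=\frac\kappa{2\mu},\qquad\varphi(z)=-\frac{\mathcal W(-\mu d\,e^{-\mu d}z)}{\mu d},$$

$$H(z)=1-2\operatorname{Re}\frac{\sigma-\varphi(z)}{(1-z)(1-\varphi(z))}+\frac{2\mu d\operatorname{Re}(\sigma-\varphi(z))}{|1-z|^2}.$$

As $\lambda\to\infty$, we have $\Theta^*=\lambda A-c+o(1)$, where

$$c\ge\frac{(1-1/\kappa)^2}{\kappa-1-4/\kappa}>0.231 .$$

The best threshold-based policy has average distortion $\lambda A-(5-\kappa)/4+o(1)$, where $(5-\kappa)/4<0.124$.

*Proof.* See Appendix E. ∎

The best uniform rate is $1/d\approx0.5169\mu$, which agrees with the value $0.52$ read from a plot in [1] for $\mu=1$. Numerical quadrature gives $\exp\langle\ln H\rangle\approx1.268$ and $c\approx0.239$. No proof relies on this quadrature.

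Thus, at high event rates, the threshold-based policy obtains about half of the possible improvement over uniform sampling. By Lemma 7, the constant filter $g=(1-\sigma)/\langle H\rangle\approx0.595$ already obtains more than $0.231$.

The absence of feedback is essential to these bounds. The zero-wait policy has distortion $2\lambda/\mu$ [1], which is below $\lambda A-1$ for large $\lambda$.

## VI. Conclusion

We have studied the reconstruction of a Poisson process by a monitor that holds its last sample, when the sampler has no feedback from the queue. For i.i.d. service times with finite variance, observing the process is worth at most one count of average distortion, and this constant is sharp. Under (R), its worth at high event rates converges to the constant $c$ in (12), which linear policies approach. The exact optimum at a fixed finite $\lambda$ remains open, as does the joint design with a monitor that predicts between deliveries.

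## Appendix A: The Proof of Lemma 3

Fix an integer $L\ge1$. All variables refer to the truncated policy. Delivery times are nondecreasing in the sampling times, so truncation makes no delivery later. An event in $[0,T]$ belongs to the same sample under both policies. Therefore the distortion of the original policy satisfies

$$\int_0^{T+L}D(t)\,dt\ge\sum_{i\ge1}\big(\alpha_i+n_i\min(y_i,L)\big).$$

For sample $i$, let $Z=\max_{k\le\ell}(V_k-X_k)$ if $K\le\ell$, and let $Z=V_K-X_K$ otherwise. Put $\bar K=\max(K,\ell)$. Then $Z\le V_{\bar K}$, and $V_{\bar K}\le V_K+V_\ell$ is integrable. By (1), $Z\le y_i$ when $\bar K<i$. Hence

$$\min(y_i,L)\ge Z-V_{\bar K}\,\mathbf 1\{V_{\bar K}>L\text{ or }\bar K\ge i\}.$$

Let $\epsilon_{i,L}$ be the mean of the subtracted term. The service times are independent of $\mathcal F_\infty$, so (5) and (8) give

$$\mathbb E\{\min(y_i,L)\mid\mathcal F_\infty\}\ge A-\sum_kp_kx_{i-k}+r_\ell(u^{(i)})-\epsilon_{i,L}.$$

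Next, (2) gives $\mathbb E\xi_i=0$ and $\mathbb E\{\xi_ix_{i-k}\}=0$ for $k\ge1$. Using (3) and $n_i=\lambda x_i+\xi_i$, we obtain

$$\mathbb E\Big\{\alpha_i+n_i\Big(A-\sum_kp_kx_{i-k}\Big)\Big\}=\mathbb E\Big\{\lambda Ax_i+\lambda x_i\Big(\frac{x_i}2-\sum_kp_kx_{i-k}\Big)+(1-\sigma)\xi_ix_i\Big\}.\tag{13}$$

Summing over $i$ yields

$$\mathbb E\int_0^{T+L}D(t)\,dt\ge\lambda AT+J_T-\sum_{i\ge1}\epsilon_{i,L}\,\mathbb En_i .$$

Since $\epsilon_{i,L}$ is nonincreasing in $i$, the last sum is at most

$$\lambda\,\mathbb EV_{\bar K}\cdot\mathbb E\min(t_L,T)+\lambda T\epsilon_{L,L}.$$

The first term is $o(T)$, because the $L$th sampling time of the original policy is almost surely finite. Also $\epsilon_{L,L}\to0$ as $L\to\infty$. Divide by $T$, let $T\to\infty$, and then let $L\to\infty$. ∎

## Appendix B: The Proof of Lemma 5

The centered Poisson variable $\eta_i'$ has variance $\lambda(d_\lambda-\delta)$ and fourth moment $O(\lambda^2)$. Hence $\mathbb E(\eta_i-\eta_i')^2\le\lambda^{-3/2}\,\mathbb E(\eta_i')^4=O(\lambda^{1/2})$. It follows that

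$$\mathbb E\eta_i=o(\sqrt\lambda),\qquad\frac{\operatorname{Var}\eta_i}\lambda\to d,\qquad\frac{\mathbb E\{\eta_i\eta_i'\}}\lambda\to d,\qquad\mathbb E\eta_i^4=O(\lambda^2).\tag{14}$$

By (1), polygon $i$ has area at most $C_i=\alpha_i+n_i(V_K-X_K+R_i)$. The law of $C_i$ does not depend on $i\ge1$.

Fix $\lambda$ and $\varepsilon>0$, and put $I=\lceil(1+\varepsilon)T/\mathbb Ex_1\rceil$. If $t_I\ge T$, then $\int_0^TD\,dt\le\sum_{i\le I}C_i$. In every case, $\int_0^TD\,dt\le TN(T)$. By (10) and Hoeffding's inequality, $\Pr\{t_I<T\}$ is exponentially small in $T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives

$$\Theta(\pi)\le\mathbb EC_1/\mathbb Ex_1 .$$

Now $\mathbb EC_1$ equals the right side of (13) plus $\mathbb E\{n_1R_1\}$. By stationarity and (14),

$$\lambda\,\mathbb E\Big\{x_1\Big(\frac{x_1}2-\sum_kp_kx_{1-k}\Big)\Big\}=\frac\lambda2\sum_kp_k\,\mathbb E(x_1-x_{1-k})^2=\frac{\operatorname{Var}\eta_1}{2\lambda}\big\langle H_0|g|^2\big\rangle\to\frac d2\big\langle H_0|g|^2\big\rangle .$$

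The interval $x_1$ is known at time $d_\lambda-\delta$, and $\xi_1-\eta_1'$ has mean zero given the history at that time. Thus

$$\mathbb E\{\xi_1x_1\}=\mathbb E\{\eta_1'x_1\}=-g_0\,\mathbb E\{\eta_1\eta_1'\}/\lambda\to-g_0d .$$

Dividing by $\mathbb Ex_1$, which tends to $d$, completes the proof. ∎

## Appendix C: The Proof of Lemma 6

Relabel the service times so that $S_k=v_1+\dots+v_k-kd$, and set $f=0$ on $(-\infty,0]$.

*Step 1: the density of a near tie.* Write $s^\pm=\max(\pm s,0)$. For $j<k$, let $\Omega_{jk}(s)$ be the event that

$$S_l-S_j<s^+\ \text{ for all }l<k,\ l\ne j,\qquad S_l-S_k<s^-\ \text{ for all }l>k .$$

For fixed $s$, this event does not involve $v_k$. Up to a null set, $\{K\in\{j,k\}\}=\Omega_{jk}(S_k-S_j)$. Integrating out $v_k$, we see that on $\{K\in\{j,k\}\}$ the variable $S_k-S_j$ has the density

$$\rho_{jk}(s)=\mathbb E\big\{f\big(d+s-(S_{k-1}-S_j)\big);\ \Omega_{jk}(s)\big\}.$$

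Almost surely, the $S_l$ are distinct and tend to $-\infty$, and the argument of $f$ is nonzero at $s=0$. By bounded convergence, $\rho_{jk}$ is continuous at $0$.

At $s=0$, the expectation factors over the steps up to $j$, those between $j$ and $k$, and those after $k$. The first and last factors multiply to $\Pr\{K=j\}$. With $n=k-j$, the middle factor is the integral of $\prod_{l\le n}f(v_l)$ over the part of the hyperplane $\{S_n=0\}$ where $S_1,\dots,S_{n-1}<0$, with respect to $dv_1\cdots dv_{n-1}$.

This measure and the integrand are invariant under cyclic shifts of $(v_1,\dots,v_n)$. For almost every point of the hyperplane, exactly one shift lies in that part, namely the one that starts just after the largest partial sum. This is the standard cyclic argument [13, Ch. XII]. The middle factor is therefore $f_n(nd)/n$, and

$$\rho_{jk}(0)=\Pr\{K=j\}\,e_{k-j}.\tag{15}$$

*Step 2: a summable bound.* The event $\Omega_{jk}(s)$ implies $S_j\ge-|s|$, so

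$$\rho_{jk}(s)\le\Pr\{S_j\ge-|s|\}\,f_n(nd+s).$$

We always have $f_n\le\|f\|_\infty$. For $n\ge2$ and $m=\lfloor n/2\rfloor$, split the convolution $f_m*f_{n-m}$ according to which part of the walk contributes at least $s/2$. This gives

$$f_n(nd+s)\le\|f\|_\infty\big(\Pr\{S_m\ge s/2\}+\Pr\{S_{n-m}\ge s/2\}\big).$$

Either $j\ge k/2$ or $n>k/2$. So, for $k\ge4$,

$$\rho_{jk}(s)\le2\|f\|_\infty\sup_{l\ge k/8}\Pr\{S_l\ge-|s|\}.$$

Put $\delta_0=(d-1/\mu)/16$ and $\gamma_{jk}(\delta)=\sup_{|s|\le k\delta}\rho_{jk}(s)$. For $|s|\le k\delta_0$ and $l\ge k/8$, the event $S_l\ge-|s|$ implies $S_l-\mathbb ES_l\ge l(d-1/\mu)/2$. The central moment of $S_l$ of order $2p$ is $O(l^p)$, so this event has probability $O(l^{-p})$ for every integer $p$. Hence $\max_{j<k}\gamma_{jk}(\delta_0)$ decays faster than any power of $k$. By (15) with $j=0$, so does $e_k$.

Since $\sigma>0$ and $d>1/\mu$, the density $f$ is positive on an open interval above $d$ and on one below $d$. For some $n$, the number $nd$ is a sum of $n$ points from these intervals. Then $e_n>0$.

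*Step 3: the expansion.* Let $Y_k=\big(S_k-S_K-(U_k-U_K)\big)^+$, so that $r_\ell(u)=\mathbb E\{\sup_{k\le\ell}Y_k;\,K\le\ell\}$. On $\{K\in\{j,k\}\}$, we have $K=k$ exactly when $S_k-S_j>0$. With $t=U_k-U_j$, of either sign, this gives

$$\mathbb E\{Y_k;K=j\}+\mathbb E\{Y_j;K=k\}=\int_0^t(t-s)\rho_{jk}(s)\,ds.\tag{16}$$

Bounding $\sup_kY_k$ by $\sum_kY_k$ and using (16) proves (b).

For finite $\ell$, the maximum and the sum over $k\le\ell$ differ by at most $\ell^2\|u\|_\infty$ on $\{K\le\ell\}$. They differ only if three of $S_0,\dots,S_\ell$ lie within $\ell\|u\|_\infty$ of one another. This has probability $O(\|u\|^2)$, because disjoint increments of the walk are independent and have bounded densities. So $r_\ell(u)$ is the sum of (16) over $j<k\le\ell$, up to $O(\|u\|^3)$. Continuity of $\rho_{jk}$ at $0$ and (15) now give (a). ∎

## Appendix D: The Proof of Lemma 8

Fix $\varepsilon\in(0,1/4)$, and fix $\ell\ge2$ such that $e_n>0$ for some $n\le\ell$. Write $r=r_\ell$ and $q=q_\ell$, and define

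$$\Gamma(u)=\frac1\ell\sum_{j=1}^{\ell-1}(u_j-u_{j-1})^2 .$$

The form $\Gamma$ vanishes only on constant vectors, and $q$ is positive on nonzero constant vectors. So $q+\Gamma$ is positive definite. By Lemma 6(a), there is a constant $\delta\in(0,\varepsilon d/2]$, independent of $\lambda$, with

$$r(u)\ge(1-\varepsilon)q(u)-\varepsilon\Gamma(u)\qquad\text{for }\|u\|_\infty\le\delta.\tag{17}$$

On this cube, $r+\Gamma\ge(1-\varepsilon)(q+\Gamma)$. The function $r+\Gamma$ is convex and vanishes at $0$. Hence there is $\gamma>0$ with

$$r(u)+\Gamma(u)\ge\gamma\|u\|_\infty\qquad\text{for }\|u\|_\infty\ge\delta.\tag{18}$$

Let $\lambda\ge1$. It suffices to consider policies with $\Theta(\pi)\le\lambda A$. By Lemma 3, such a policy has $J_T\le T$ for all large $T$. We fix such a $T$ and work with the truncated policy. Write $r_i=r(u^{(i)})$ and $\Gamma_i=\Gamma(u^{(i)})$. Constants $C$ may depend on the service law and on $\ell,\varepsilon,\delta$, but not on $\pi$, $\lambda$ or $T$.

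*Step 1: few intervals are irregular.* Lemma 4 with $\theta=\frac12$ gives $\mathbb E\{\frac\lambda2\mathcal E(x)+\sum_in_ir_i\}\le3T$. Put

$$\Lambda_i=\Gamma_i+n_ir_i/\lambda+\xi_i^2/\lambda^2 .$$

Using (9), we obtain

$$\mathbb E\sum_i\Gamma_i\le\mathbb E\sum_i(x_i-x_{i-1})^2\le\frac{12T}{p_1\lambda},\qquad\mathbb E\sum_i\Lambda_i\le\frac{CT}\lambda.\tag{19}$$

Call $i\in\mathbb Z$ *good* if $\|u^{(i)}\|_\infty\le\delta$ and $|\xi_i|\le\delta\lambda$. Call it *short* if $x_i,\dots,x_{i-\ell+1}$ are all less than $d/2$. Let $\mathcal B$ be the set of remaining indices. We claim that

$$\mathbf 1\{i\in\mathcal B\}\le C\Lambda_i,\qquad(x_i-2d)^+\le C\Lambda_i,\qquad n_i\mathbf 1\{x_{i-1}<d/2\}\le C\lambda\Lambda_i.\tag{20}$$

- Let $i\in\mathcal B$. If $|\xi_i|>\delta\lambda$, then $\Lambda_i\ge\delta^2$. If $x_i<d/4$, then $\Gamma_i\ge d^2/(16\ell^2)$, because $i$ is not short. In the remaining case, $n_i\ge\lambda d/8$, and (18) gives $r_i+\Gamma_i\ge\gamma\delta$.
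- Let $x_i>2d$. If $n_i\ge\lambda d$, use $r_i+\Gamma_i\ge\gamma x_i/2$, which follows from (18). Otherwise $|\xi_i|\ge\lambda x_i/2$, so $\Lambda_i\ge x_i^2/4\ge dx_i/2$.
- Let $x_{i-1}<d/2$. Then $r_i+\Gamma_i\ge\gamma d/2$. If $r_i\ge\gamma d/4$, the claim is immediate. Otherwise $\Lambda_i\ge\gamma d/4$, and so $n_i/\lambda\le d/2+\sqrt{\ell\Gamma_i}+|\xi_i|/\lambda\le C\Lambda_i$.

This proves (20). In particular, $\mathbb E|\mathcal B|\le CT/\lambda$.

*Step 2: those intervals carry little noise.* Let $x_i^\circ=\min(x_i,2d)$ and $\zeta_i=M(t_{i-1}+x_i^\circ)-M(t_{i-1})$, with $\zeta_i=0$ for $i\le0$. The quadratic variation of $M$ is $N$. The Burkholder–Davis–Gundy inequality [14] bounds the fourth moment of a martingale by a universal constant times the second moment of its quadratic variation. Hence

$$\mathbb E\zeta_i^4\le C\,\mathbb E(\lambda x_i^\circ+\zeta_i)^2\le C\lambda^2\,\mathbb Ex_i .$$

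Together with optional sampling, this gives

$$\mathbb E\{\zeta_i\mid\mathcal F_{t_{i-1}}\}=0,\qquad\sum_i\mathbb E\zeta_i^2\le\lambda T,\qquad\sum_i\mathbb E\zeta_i^4\le C\lambda^2T,\tag{21}$$

and $\mathbb E(\xi_i-\zeta_i)^2=\lambda\,\mathbb E(x_i-2d)^+$.

A short index satisfies $x_{i-1}<d/2$, which is an event in $\mathcal F_{t_{i-1}}$. By (2),

$$\mathbb E\sum_{i\text{ not good}}\xi_i^2\le2\,\mathbb E\sum_{i\in\mathcal B}\zeta_i^2+2\lambda\,\mathbb E\sum_i(x_i-2d)^++\mathbb E\sum_in_i\mathbf 1\{x_{i-1}<d/2\}\le C\lambda^{1/2}T.\tag{22}$$

Here the first term is at most $2(\mathbb E|\mathcal B|)^{1/2}(\sum_i\mathbb E\zeta_i^4)^{1/2}$. The other two are at most $CT$ by (19) and (20).

*Step 3: localization.* Let $\psi(s)=\operatorname{sign}(s)\min\{|s|,(2\delta-|s|)^+\}$ and $w_i=\psi(x_i-d)$. Write $w^{(i)}=(w_i,\dots,w_{i-\ell+1})$. The sequence $w$ is adapted, bounded by $\delta$ and finitely supported. We have $w^{(i)}=u^{(i)}$ for good $i$, and $w^{(i)}=0$ for short $i$. Also $\xi_iw_i=\zeta_iw_i$ for all $i$. Since $\psi$ is $1$-Lipschitz, (9) gives $\mathcal E(x)\ge\mathcal E(w)$.

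Put $b_i=x_i-w_i$. Then $|b_i-b_{i-1}|\le2|x_i-x_{i-1}|$, and $b_i=b_{i-1}=d$ for good $i$. By (2), $\mathbb E\{\xi_ib_{i-1}\}=0$. The Cauchy–Schwarz inequality with (19) and (22) gives

$$\Big|\mathbb E\sum_i(\xi_ix_i-\zeta_iw_i)\Big|=\Big|\mathbb E\sum_{i\text{ not good}}\xi_i(b_i-b_{i-1})\Big|\le C\lambda^{-1/4}T .$$

For good $i$, we have $n_i\ge\lambda(d-2\delta)\ge(1-\varepsilon)\lambda d$. Set $d'=(1-\varepsilon)^2d$. Using $r_i\ge0$, (17) and (19), we arrive at

$$J_T\ge\mathbb E\Big\{\lambda\mathcal E(w)+\lambda d'\sum_{i\text{ good}}q(w^{(i)})+(1-\sigma)\sum_i\zeta_iw_i\Big\}-\Big(\frac{12d\varepsilon}{p_1}+C\lambda^{-1/4}\Big)T.\tag{23}$$

*Step 4: spectral factorization.* For any summable sequence $w$, define

$$Q(w)=\mathcal E(w)+d'\sum_iq(w^{(i)})=\frac12\big\langle\tilde H|\hat w|^2\big\rangle,\qquad\tilde H=H_0+d'\sum_{n=1}^{\ell}\Pr\{K\le\ell-n\}\,e_n|B_n|^2 .$$

The function $\tilde H$ is strictly positive, satisfies $\tilde H(\bar z)=\tilde H(z)$, and has summable Fourier coefficients. By the Wiener–Lévy theorem [15], $\ln\tilde H$ then also has summable Fourier coefficients $c_k$. Let $h(z)=\exp(c_0/2+\sum_{k\ge1}c_kz^k)$. Both $h$ and $1/h$ are power series with real summable coefficients, and

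$$|h|^2=\tilde H,\qquad h_0^2=\exp\langle\ln\tilde H\rangle,\qquad Q(w)=\frac12\sum_i(h*w)_i^2 .$$

Define the comparison sequence

$$\bar w=-\frac{1-\sigma}{\lambda h_0}\,(1/h)*\zeta .$$

By (21) and Young's convolution inequality, $\mathbb E\sum_i\bar w_i^4\le CT/\lambda^2$.

Let $q(\cdot,\cdot)$ be the symmetric bilinear form of $q$, and consider

$$q(w^{(i)})-q(w^{(i)}-\bar w^{(i)})=2q(w^{(i)},\bar w^{(i)})-q(\bar w^{(i)}).$$

For good $i$, this is at most $q(w^{(i)})$. For short $i$, it is at most $0$. For $i\in\mathcal B$, it is at most $C\|\bar w^{(i)}\|_1$, since $|w_j|\le\delta$. Summing over $i$ and using $\mathcal E(w-\bar w)\ge0$, we get

$$\mathcal E(w)+d'\sum_{i\text{ good}}q(w^{(i)})\ge Q(w)-Q(w-\bar w)-C\sum_{i\in\mathcal B}\|\bar w^{(i)}\|_1.\tag{24}$$

By Hölder's inequality, the last sum has mean at most $C(T/\lambda)^{3/4}(T/\lambda^2)^{1/4}=C\lambda^{-5/4}T$. The definition of $\bar w$ gives

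$$\lambda\big(Q(w)-Q(w-\bar w)\big)=-\frac{1-\sigma}{h_0}\sum_i\zeta_i(h*w)_i-\frac{(1-\sigma)^2}{2\lambda h_0^2}\sum_i\zeta_i^2 .$$

Since $w$ is adapted, (21) gives $\mathbb E\{\zeta_i(h*w)_i\}=h_0\,\mathbb E\{\zeta_iw_i\}$. When (24) is substituted into (23), the terms in $\zeta_iw_i$ therefore cancel, and

$$\frac{J_T}T\ge-\frac{(1-\sigma)^2}{2\exp\langle\ln\tilde H\rangle}-\frac{12d\varepsilon}{p_1}-C\lambda^{-1/4}.$$

By Lemma 3, the right side is a lower bound for $\Theta^*-\lambda A$. Let $\lambda\to\infty$, and then let $\varepsilon\to0$ and $\ell\to\infty$. In the latter limit, $\tilde H$ converges uniformly to the strictly positive function $H$. This proves the lemma. ∎

## Appendix E: The Calculations for Corollary 1

Rescale time so that $\mu=1$. The ladder epoch $\nu$ is the first $k$ for which a unit-rate Poisson process has fewer than $k$ points in $[0,kd]$. By the hitting time theorem for skip-free random walks, it has the Borel law

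$$\Pr\{\nu=n\}=\frac1n\cdot\frac{e^{-nd}(nd)^{n-1}}{(n-1)!}=e_n .$$

Summing the Lambert series gives the stated $\varphi$, which satisfies $\varphi=ze^{-d(1-\varphi)}$. Hence $\ln\sigma=-d(1-\sigma)$ and $\varphi'(1)=\sigma/(1-d\sigma)$.

The condition $\varphi'(1)=(1-\sigma)/2$ from Lemma 2 becomes $1/\sigma+\ln\sigma=3$. So $\sigma=1/\kappa$, the minimizer $d=\kappa(\kappa-3)/(\kappa-1)$ is unique, and $A=d/2+1/(1-\sigma)=\kappa/2$.

The formula for $H$ follows from (7) and $|B_n|^2=2\operatorname{Re}(1-z^n)/|1-z|^2$. Moreover,

$$\langle H\rangle=1-2\sigma+d\varphi'(1)=\frac{\kappa-1}2-\frac2\kappa .$$

Jensen's inequality gives $\exp\langle\ln H\rangle\le\langle H\rangle$, which is the stated bound on $c$.

By [1, Theorem 3], the threshold-based policy with an integer threshold $\beta>\lambda$ has distortion

$$\Theta_\beta=\frac{\beta-1}2+\frac\lambda{1-s},\qquad\text{where }s\in(0,1)\text{ solves }s=\Big(1+\frac{1-s}\lambda\Big)^{-\beta}.$$

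Smaller thresholds make the queue unstable. Put $x=\beta/\lambda$, and let $\sigma_x\in(0,1)$ solve $\sigma_x=e^{-x(1-\sigma_x)}$. Then $a(x)=x/2+1/(1-\sigma_x)$.

Since $s\ge e^{-x(1-s)}$, we have $s\ge\sigma_x$, and so $\Theta_\beta\ge\lambda a(x)-\frac12$. Thus any thresholds with $\Theta_\beta\le\lambda A+O(1)$ satisfy $x\to d$.

For $x$ near $d$, apply the implicit function theorem to $\ln s=-x\lambda\ln(1+(1-s)/\lambda)$, which is smooth in $1/\lambda$ at $0$. Uniformly in such $x$, we get

$$\Theta_\beta=\lambda a(x)-\frac12+\frac{x\sigma_x}{2(1-x\sigma_x)}+O(1/\lambda).$$

We have $\lambda a(x)\ge\lambda A$, with equality up to $O(1/\lambda)$ when $\beta$ is the integer nearest to $\lambda d$. At $x=d$, the third term equals $d(1-\sigma)/4=(\kappa-3)/4$. Therefore $\min_\beta\Theta_\beta=\lambda A-(5-\kappa)/4+o(1)$. ∎
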